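\documentclass[aps,amsmath,onecolumn,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Rejection Constant of a Random Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms for training Boltzmann machines refine the mean--field distribution into the Gibbs distribution by rejection sampling. Their cost is set by a constant $\kappa$, and their error by the Gibbs mass of the configurations for which $\kappa$ is too small. Experiments on small, fully connected machines with Gaussian weights suggested that $\kappa$ must grow exponentially with the number of units. We prove that it need not grow at all. For every fixed weight variance, the optimal mean--field distribution leaves a mean uncovered mass of $(\log\kappa)^{-1/3+o(1)}$, uniformly over all sufficiently large machines. We also determine what hedging can achieve. The best product proposal leaves $(\log\kappa)^{-1/2+o(1)}$, whereas any fixed amount of hedging toward the uniform distribution makes $\kappa$ exponentially large.
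\end{abstract}
\maketitle

\section*{Introduction}
Training a Boltzmann machine requires samples from its Gibbs distribution. Wiebe, Kapoor and Svore~\cite{WKS} obtain them by quantum rejection sampling from the mean--field (MF) approximation. The user chooses a constant $\kappa$, and a sample then takes $O(\sqrt\kappa)$ rounds, or $O(\kappa)$ rounds in the classical version~\cite{WKGS}. Configurations whose likelihood ratio exceeds $\kappa$ are called \emph{bad}. Their Gibbs mass bounds the infidelity of the prepared state.

How large must $\kappa$ be for a typical large machine? We answer this for the fully connected ensemble used as a test case in~\cite{WKS}. It has $n$ units $x_j\in\{0,1\}$ and Gibbs distribution
\begin{equation}
P(x)=e^{\sigma H(x)}/Z,\qquad H(x)=\sum_{j<l}w_{jl}x_jx_l+\sum_jb_jx_j .
\end{equation}
The $w_{jl}$ are independent standard Gaussians, so the weights of the machine have standard deviation $\sigma$. We fix $\sigma>0$ and allow any deterministic biases with $\sum_j(\sigma b_j)^2\le4n$. The standard Gaussian biases of~\cite{WKS} satisfy this except with exponentially small probability, so our theorems cover them too.

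The MF distribution $Q$ is a product distribution that minimizes ${\rm KL}(Q\|P)$. Its estimate of the partition function is $Z_Q=Ze^{-{\rm KL}(Q\|P)}$. For a proposal $R$, which may depend on the machine, the \emph{mean bad mass} is
\begin{equation}
\delta_n(\kappa;R):=\EE_w\,P\big\{x:\ e^{\sigma H(x)}>\kappa Z_QR(x)\big\}.
\end{equation}
Data for $n\le20$ were fitted in~\cite{WKS} by $\delta_n(\kappa;Q)=\kappa^{-\Theta(1/(\sigma^{1.5}n))}$. If this persisted, $\kappa$ would be exponential in $n$ and polynomial in $1/\delta$. We show that for large $n$ it is bounded in $n$ and exponential in a power of $1/\delta$, and we find that power. The results are collected in Table~\ref{tab}.

\begin{table}[h]
\begin{tabular}{|l|c|}
\hline
Proposal & $\log\kappa$ needed for mean bad mass $\delta$\\ \hline
MF, extrapolated from~\cite{WKS} & $\Theta(\sigma^{1.5}n\log(1/\delta))$\\
MF (Theorem~\ref{thm:mf}) & $\delta^{-3+o(1)}$\\
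Best product distribution (Theorem~\ref{thm:hedge}) & $\delta^{-2+o(1)}$\\
MF with fixed hedging $\alpha<1$ (Theorem~\ref{thm:hedge}) & $\Omega(n)$\\ \hline
\end{tabular}
\caption{The rejection constant for fixed $\sigma$ and large $n$.\label{tab}}
\end{table}

We know of no earlier rigorous determination of $\kappa$ for this ensemble. General results on mean--field theory~\cite{JKM,JKR,Eld} bound ${\rm KL}(Q\|P)$, which does not control $\kappa$. They also address much weaker couplings: the bound of~\cite{JKR} is $O(n^{4/3})$ here, which exceeds the trivial $n\log2$.

The ensemble is the $\{0,1\}$ counterpart~\cite{IST} of the Sherrington--Kirkpatrick spin glass, at a temperature of order $n^{-1/2}$. Results on the Parisi measure, such as~\cite{ACZ,Lop}, take $n\to\infty$ first and do not resolve this scale. The picture that guides our proof comes from physics. It consists of the linear pseudogap of local fields~\cite{TAP,PP}, the frustration of couplings between weakly polarized spins~\cite{YBMW}, and the power law for the sizes of low--energy rearrangements~\cite{LMW}. We assume none of these predictions and prove the finite--$n$ statements that we need.

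\section*{The Mean--Field Proposal}
\begin{theorem}\label{thm:mf}
For all $\sigma,\eta>0$ there is a $t_0$ such that, whenever $t_0\le\log\kappa\le n^{0.8}$,
$$(\log\kappa)^{-1/3-\eta}\le\delta_n(\kappa;Q)\le(\log\kappa)^{-1/3+\eta}.$$
\end{theorem}
By Markov's inequality, one value of $\kappa$ gives bad mass at most $1\%$ on $99\%$ of machines, for every large $n$.

The exponent has a simple explanation. Around a typical configuration, about $L^2$ units can be flipped individually at a cost below $L$. We call such units \emph{soft}. The individual costs of $d$ units therefore add up to at least about $d^{3/2}$, and the MF distribution charges this sum for flipping all of them. With probability about $d^{-1/2}$, however, the machine has a cluster of $d$ units whose internal couplings cancel the individual costs. The Gibbs distribution then occupies both states of the cluster, and covering both needs $\log\kappa\approx d^{3/2}$. Eliminating $d$ gives the exponent $1/3$. The proof is given in the appendices.

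\section*{Hedged Proposals}
The hedging strategy of~\cite{WKS} replaces each MF mean $p_j$ by $\alpha p_j+(1-\alpha)/2$ and keeps $Z_Q$. Call the resulting product distribution $Q_\alpha$.
\begin{theorem}\label{thm:hedge}
For all $\sigma,\eta>0$ there is a $t_0$ such that the following holds whenever $t_0\le\log\kappa\le n^{0.8}$. Every rule that chooses a product distribution $R$ from the machine and $\kappa$ has $\delta_n(\kappa;R)\ge(\log\kappa)^{-1/2-\eta}$, and some rule has $\delta_n(\kappa;R)\le(\log\kappa)^{-1/2+\eta}$.

In contrast, if $\alpha\in[0,1)$ is fixed and $\log\kappa\le\frac n2\log\frac2{1+\alpha}$, then $\delta_n(\kappa;Q_\alpha)\to1$ as $n\to\infty$.
\end{theorem}
The optimal rule flips each unit of the most likely configuration independently, at a temperature of about $\sqrt{\log\kappa}$. It thus hedges mainly the soft units, whereas $Q_\alpha$ pays for hedging all $n$.

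\section*{Conclusions}
For random fully connected machines, the cost of the rejection step is governed by the required accuracy and not by the number of units. This applies to the quantum and classical samplers alike.

Our theorems concern the global minimizer $Q$, which is how~\cite{WKS} defines the MF distribution. Fixed point iteration may return only a local minimizer, and we give no efficient method for finding a global one. In fact, by~(\ref{eq:mfbounds}) below, a sample from $Q$ typically comes within $O(1)$ of maximizing $H$. Any difficulty that grows with $n$ therefore lies in the classical preprocessing. Whether trained machines have the same exponents remains open.

\appendix
\section{Flip costs and tilted measures}
Throughout, $n$ is large. The positive constants $C,c$ depend only on $\sigma$ and on their subscripts. Weights are vectors indexed by pairs, with Euclidean norm $|\cdot|$ and standard Gaussian law $\gamma$. We also regard them as symmetric matrices with zero diagonal and operator norm $\|\cdot\|$. We call $w$ \emph{regular} if $\|w\|\le7\sqrt n$. A family of random variables is \emph{tame} if each absolute moment is bounded uniformly over the family and over $n$. Standard facts are listed in Appendix~\ref{app:review}.

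Fix a \emph{base point} $x$, and let $x^D$ be $x$ with the units in $D$ flipped. Put
$$\tau_j=1-2x_j,\qquad \lambda_j=-\tau_j(b+wx)_j,\qquad W(D)=\sum_{j<l\in D}\tau_j\tau_lw_{jl}.$$
We write $\lambda(D)=\sum_{j\in D}\lambda_j$, and likewise for other vectors, including the positive and negative parts $\lambda^\pm$. The cost of flipping $D$ is
\begin{equation}
E(D):=H(x)-H(x^D)=\lambda(D)-W(D).
\end{equation}
Soft units are counted by
$$K(L)=\#\{j:\lambda_j\le L\},\qquad N(d)=\sum_je^{-\lambda_j^+/\sqrt d}.$$
Let $\Pi$ be the orthogonal projection onto $\{w:wx=0\}$, the directions that leave $\lambda$ unchanged. In this appendix and the next we assume that $x$ has $m\ge n/100$ ones.

\begin{lemma}\label{lem:geo}
There are vectors $u_0,\dots,u_n$ such that, with $\rho(D):=\partial_{u_0}E(D)$ and $a_i(D):=\partial_{u_i}E(D)$ for $i\ge1$:
\begin{enumerate}
\item[(a)] $0\le\rho(D)\le\min(1,C|D|/n)$ and $\one_{i\in D}+\rho(D)\le a_i(D)\le\one_{i\in D}+4\rho(D)$.
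\item[(b)] $|u_0|\le C/n$, $|u_i|\le C/\sqrt n$, $|\ip w{u_0}|\le C|wx|n^{-3/2}$ and $|\ip w{u_i}|\le C|(wx)_i|/n+C|wx|n^{-3/2}$. Hence $\sum_{i\in S}|\ip w{u_i}|\le C\sqrt{|S|}\,|wx|/n$ for every set $S$.
\item[(c)] $-\tau_j\tau_l(\Pi\nabla E(D))_{jl}=\one_{j,l\in D}+O(\rho(D))$.
\item[(d)] $\sum_{j<l\in S}|(w-\Pi w)_{jl}|\le C|S|^{3/2}|wx|/n$ for every set $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=\sum_{j\in D}x_j$ and $(u_0)_{jl}=x_jx_l/\binom m2$. Then $\rho(D)=1-\binom{m-t}2/\binom m2$, which lies in $[t/m,2t/m]$. Let $\tilde u_i$ have the entry $-\tau_ix_l/(m-x_i)$ on each pair $\{i,l\}$ and vanish elsewhere. If $x_i=0$ then $\partial_{\tilde u_i}E(D)=\one_{i\in D}(1-t/m)$. If $x_i=1$ then this derivative is $1$ for $i\in D$ and $t/(m-1)$ otherwise. Taking $u_i=\tilde u_i+2u_0$ gives (a) and (b).

For any weight vector $z$, let $h=zx$. Solving $(\Pi z)x=0$ gives
$$(z-\Pi z)_{jl}=g_jx_l+g_lx_j,\qquad g_j=\frac{h_j-x_j(h\cdot x)/(2m-2)}{m-2x_j}.$$
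For $z=\nabla W(D)$ we have $|h_j|\le t$ and $|h\cdot x|\le t^2$. Since $\Pi\nabla E(D)=-\Pi z$, this proves (c). Taking $z=w$ and using Cauchy--Schwarz proves (d).
\end{proof}
By (b), if $w$ is regular then for each $d$ all but $d/4$ units have $|\ip w{u_i}|\le C/\sqrt d$.

\begin{definition}
A \emph{tilt with slack $\Delta$} is a probability measure $\mu=F\gamma/\gamma[F]$, where $F$ is Lipschitz with values in $[0,1]$, $\gamma[F]\ge4^{-n}$, $\nabla F=\sum_DF_D\nabla E(D)$ almost everywhere with all $F_D\ge0$, and $F=0$ unless $E(D)\ge-\Delta$ for all $D$.
\end{definition}
By Gaussian concentration, every tilt has $\mu(\|w\|>7\sqrt n+s)\le2e^{-2n-s^2/4}$ for $s\ge0$. Define
$$q_i:=\frac{\gamma[\partial_{u_i}F\mid\lambda]}{\gamma[F\mid\lambda]}\ge0,\qquad \Phi(L):=\sum_i\mu[\one_{\lambda_i\le L}\,q_i].$$
For a bounded Lipschitz function $\varphi$ of $\lambda$, integration by parts gives
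\begin{equation}\label{eq:ibp}
\mu[\varphi q_i]=\mu\big[\ip w{u_i}\varphi-\partial_{u_i}\varphi\big].
\end{equation}
Parts (a) and (c) give $|(\Pi\nabla F)_{jl}|\le C\partial_{u_j}F$. Apply the covariance identity on an affine subspace of fixed $\lambda$. It shows that any function with $|\partial\varphi/\partial w_{jl}|\le c_{jl}$ satisfies
\begin{equation}\label{eq:compare}
\big|\mu[\varphi\mid\lambda]-\gamma[\varphi\mid\lambda]\big|\le C\sum_{j<l}c_{jl}\min(q_j,q_l).
\end{equation}
Here $\varphi$ and the $c_{jl}$ may be chosen after $\lambda$ is fixed.

The point $x$ maximizes $H$ exactly on the polyhedron $\mathcal C=\{w:E(D)\ge0\text{ for all }D\}$. If $\gamma(\mathcal C)\ge4^{-n}$, we call $\gamma(\cdot\mid\mathcal C)$ a \emph{ground--state measure}. It is the limit as $\Delta\to0$ of the tilts with $F=(1+\min_DE(D)/\Delta)^+$, where $D=\emptyset$ is allowed. The densities converge boundedly, so moment bounds pass to the limit.

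Label each facet of $\mathcal C$ by one $D$ that defines it. Let $\nu_D$ be surface measure on that facet, multiplied by the Gaussian density and divided by $|\nabla E(D)|\gamma(\mathcal C)$. Put $\nu_i=\sum_Da_i(D)\nu_D$. For a ground--state measure we read $\mu[\varphi q_i]$ as $\nu_i[\varphi]$, and (\ref{eq:ibp}) is then the divergence theorem.

We will twice move weights until a tie occurs, as in the isolation lemma~\cite{BV}. Suppose that a volume--preserving injection maps $\mathcal A\subseteq\mathcal C$ into $\{w'+su_i:w'\in\mathcal B,\ 0\le s\le T\}$, where $\mathcal B\subseteq\partial\mathcal C$. Suppose also that the Gaussian density at each $w\in\mathcal A$ is at most $C$ times that at its $w'$. The change of variables $(w',s)\mapsto w'+su_i$ then gives
\begin{equation}\label{eq:exit}
\mu(\mathcal A)\le CT\nu_i(\mathcal B).
\end{equation}

\section{Upper bounds on soft units and clusters}
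If there were many soft units, typical couplings would make it profitable to flip some of them together. The first lemma provides such a set in a form that tolerates small changes of the couplings. For weights $G$ on $K$ units, let $\varphi_s(G)$ be the maximum of $\EE_A\sum_{j<l\in A}G_{jl}$ over all laws of a random set $A$ with $\Pr(j\in A)\le s$ and $\Pr(j,l\in A)\le2s^2$ for $j\ne l$. Each partial derivative of $\varphi_s$ lies in $[0,2s^2]$.

\begin{lemma}\label{lem:gauss}
For every $u\ge1$ there are $s_0>0$ and $a_0\ge1$ such that, if $s\le s_0$ and $a:=sK\ge a_0$, then standard Gaussian weights satisfy $\EE\varphi_s(G)\ge ua^{3/2}$.
\end{lemma}
\begin{proof}
Split the units into sets $I,J$ of size at least $K/3$. Let $\epsilon_{ij}={\rm sgn}\,G_{ij}$ and $\theta=24u/\sqrt a$, with $a_0=(24u)^2$ so that $\theta\le1$. Put each $i\in I$ into $A$ independently with probability $s$, and let $z_i$ be its indicator. Then put each $j\in J$ into $A$ independently with probability $\min(1,sR_j)$, where
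$$R_j=\prod_{i\in I}\Big(1+\theta\epsilon_{ij}\frac{z_i-s}{1-s}\Big).$$
We have $\EE_zR_j=1$ and $\EE_zz_iR_j=s(1+\theta\epsilon_{ij})$. For $s\le1/2$ we also have $\EE_zR_jR_l\le\exp(2\theta^2s|\sum_i\epsilon_{ij}\epsilon_{il}|)$. Since $\theta^2s=(24u)^2/K$, this is at most $2$ for all $j\ne l$, outside an event of probability $K^2e^{-c_uK}$. Off that event the law of $A$ is admissible. On it we use $A=\emptyset$, which changes the mean gain by $o(1)$ as $K\to\infty$.

The law of $A$ depends only on the weights between $I$ and $J$, so all other weights contribute zero on average. Without truncation at $1$, the mean gain would be $s^2\theta|I||J|\sqrt{2/\pi}\ge2ua^{3/2}$. Now $(sR_j-1)^+\le s^2R_j^2$, $\EE_zR_j^4\le(1+C\theta^2s)^K\le C_u$ and $\EE(\sum_iz_iG_{ij})^2\le a$. By Cauchy--Schwarz, truncation loses at most $C_uKs^2\sqrt a=C_usa^{3/2}$. Take $s_0$ small, which also forces $K$ to be large.
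\end{proof}

\begin{lemma}\label{lem:soft}
For a tilt with slack $\Delta$, all $L\ge1+\Delta$ and all integers $r\ge1$,
$$\mu[K(L)^r]\le C_rL^{2r},\qquad \Phi(L)\le CL.$$
The same holds for ground--state measures, with $\Delta=0$.
\end{lemma}
\begin{proof}
Let $S=\{j:\lambda_j\le L\}$ and $K=|S|$. We first show that for each $B$ there is a $C_B\ge1$ such that
\begin{equation}\label{eq:push}
\sum_{j\in S}q_j\ge BK/L\qquad\text{if } L\ge C_B(1+\Delta),\quad K\ge C_BL^2,\quad |wx|\le7n .
\end{equation}
Condition on $\lambda$. Take $a=(3L/u)^2$ and $s=a/K$, with $C_B$ so large that Lemma~\ref{lem:gauss} applies. Let $\varphi$ be $\varphi_s$ evaluated at $(\tau_j\tau_lw_{jl})_{j,l\in S}$. Under $\mu$, every $A\subseteq S$ has $W(A)\le L|A|+\Delta$, so $\varphi\le2La$. Under $\gamma(\cdot\mid\lambda)$, the weights are distributed as $G+(1-\Pi)(w-G)$ for a fresh standard Gaussian $G$. Lemmas~\ref{lem:gauss} and~\ref{lem:geo}(d) therefore give $\gamma[\varphi\mid\lambda]\ge3La-Cs^2K^{3/2}$. By (\ref{eq:compare}),
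$$La\le Cs^2K\Big(\sum_{j\in S}q_j+\sqrt K\Big).$$
Since $\sqrt K\le K/L$, this gives $\sum_Sq_j\ge(cu^2-1)K/L$ with $c$ independent of $u$. A large $u$ proves (\ref{eq:push}).

Let $\psi$ be $1$ below $L$, $0$ above $2L$ and linear in between, and let $\Psi=\sum_j\psi(\lambda_j)$. By Lemma~\ref{lem:geo}(a), $0\le\partial_{u_i}\lambda_j\le\delta_{ij}+C/n$, so $|\partial_{u_i}\Psi|\le C/L$. Apply (\ref{eq:ibp}) to $\psi(\lambda_i)\Psi^{r-1}$ and sum over $i$. Lemma~\ref{lem:geo}(b) and the inequality $k^{r-1/2}\le k^r/L+L^{2r-1}$ give
\begin{equation}\label{eq:pull}
\mu\Big[\Psi^{r-1}\sum_i\psi(\lambda_i)q_i\Big]\le\frac{C_r}L\big(\mu[K(2L)^r]+L^{2r}\big).
\end{equation}
Irregular weights contribute $O_r(1)$ here and in the next step. Combining (\ref{eq:push}) and (\ref{eq:pull}), with $B=2\cdot4^rC_r$, yields
$$\mu[K(L)^r]\le C_r'L^{2r}+\frac{\mu[K(2L)^r]}{2\cdot4^r}\qquad\text{for } L\ge C_B(1+\Delta).$$
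Since $K\le n$, iteration gives $\mu[K(L)^r]\le2C'_rL^{2r}$. Monotonicity of $K$ covers smaller $L$. The bound on $\Phi$ is (\ref{eq:pull}) with $r=1$, which also holds for ground--state measures.
\end{proof}

\begin{lemma}\label{lem:cluster}
For a suitable constant $C_0$, let $M$ be the least number $\ge1$ such that
\begin{equation}\label{eq:W}
W(D)\le C_0|D|\sqrt{M^2d+N(d)+\lambda^+(D)/\sqrt d}
\end{equation}
for all positive integers $d$ and all $|D|\le d$. Then $M$ is tame, uniformly over tilts and ground--state measures. Moreover, for all such $d$ and $D$,
\begin{equation}\label{eq:lam}
\lambda^+(D)\le2E(D)+2\lambda^-(D)+Cd\sqrt{M^2d+N(d)} .
\end{equation}
\end{lemma}
\begin{proof}
Fix $d$, a nonempty $D$ with $|D|\le d$, and $\theta\ge\sqrt d$. Let $\mathcal A_D$ be the event that $w$ is regular, $N(d)+\lambda^+(D)/\sqrt d\le\theta^2$ and $W(D)>C_0|D|\theta/2$. Put
$$e=-\Pi\nabla W(D)/|D|+C'|D|u_0 .$$
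For a large constant $C'$, Lemma~\ref{lem:geo}(c) shows that no flip cost decreases along $e$. Hence neither does $F$, nor $\one_{\mathcal C}$. Also $|e|\le C$, and on $\mathcal A_D$ parts (b) and (d) give $\ip we\le-(C_0/2-C)\theta$. Comparing Gaussian densities,
$$\mu(\mathcal A_D)\le e^{-(C_0/2-C)\theta^2}\mu(\mathcal A_D+\theta e).$$
The translation raises each $\lambda_j$ by between $0$ and $C\theta$. So on $\mathcal A_D+\theta e$ we have $N(d)\le\theta^2$ and $\lambda^+(D)/\sqrt d\le C\theta^2$. Since $\sum_De^{-\lambda^+(D)/\sqrt d}\le e^{N(d)}$, any point lies in at most $e^{C\theta^2}$ of the translated events. Thus $\sum_D\mu(\mathcal A_D)\le e^{-\theta^2}$ when $C_0$ is large.

For $t\ge1$, sum this over $d\ge1$ and $\theta=2^it\sqrt d$ with $i\ge0$. We get $\mu(M>t,\ w\text{ regular})\le Ce^{-t^2}$. As $M\le1+\|w\|$ always holds, $M$ is tame. Finally, (\ref{eq:lam}) follows from (\ref{eq:W}), the identity $\lambda^+=E+\lambda^-+W$, and $C_0d(\lambda^+/\sqrt d)^{1/2}\le\lambda^+/2+Cd^{3/2}$.
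\end{proof}

\section{Near--optimal configurations}
Let $x^*$ maximize $H$, let $H^*=H(x^*)$, and let $A_\Delta=\{z:H^*-H(z)\le\Delta\}$. Switch on the first half of the units, and then each remaining unit whose total weight to that half is positive. This and Gaussian concentration show that $H^*\ge n^{3/2}/10$ with probability $1-e^{-cn}$. A Gibbs sample lies in $A_{2n/\sigma}$ with probability at least $1-e^{-n}$. For regular $w$, a configuration with $m$ ones has $H\le3.5m\sqrt n+Cn$. Hence $x^*$ and a Gibbs sample both have at least $n/100$ ones, except with probability $e^{-cn}$.

The points $x$ with $\gamma(\mathcal C)<4^{-n}$ carry total probability at most $2^{-n}$. Conditioning on $x^*$ therefore gives a ground--state measure, outside an exponentially unlikely event. On that event we use $K\le n$ and $M\le1+\|w\|$.

For $0<\eta\le1/10$ put $M_\eta=M+\sup_{L\ge1}K(L)/L^{2+\eta}$. At the base point $x^*$ this is tame for each $\eta$, by Lemmas~\ref{lem:soft} and~\ref{lem:cluster} and a sum over dyadic $L$. At any base point, $N(d)\le CM_\eta d^{1+\eta/2}$, so (\ref{eq:lam}) gives
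\begin{equation}\label{eq:lameta}
\lambda^+(D)\le2E(D)+2\lambda^-(D)+CM_\eta|D|^{3/2+\eta}.
\end{equation}

\begin{lemma}\label{lem:diam}
For all $\Delta,d\ge1$, the Hamming diameter satisfies $\Pr({\rm diam}\,A_\Delta>d)\le C_\eta\Delta d^{-1/2+\eta}$.
\end{lemma}
\begin{proof}
It suffices to prove this bound, under a ground--state measure, for the event that some $D$ has $d<|D|\le2d$ and $E(D)\le\Delta$, and then to sum over dyadic scales. We may assume $\Delta^2\le d\le n$. At a cost of $C_\eta/d$ in probability, we may assume that $w$ is regular and $M_\eta\le d^{\eta}$.

By (\ref{eq:lameta}), at least $d/2$ units $i\in D$ have $\lambda_i\le L:=Cd^{1/2+2\eta}$. At least $d/4$ of these also have $|\ip w{u_i}|\le C/\sqrt d$. For such an $i$, move $w$ along $-u_i$. The cost $E(D)$ falls at rate at least $1$, so we reach $\partial\mathcal C$ within time $\Delta$, at a point with $\lambda_i\le L$. The Gaussian density changes by a bounded factor. Summing (\ref{eq:exit}) over $i$ bounds the probability by $C\Delta\Phi(L)/d\le C\Delta d^{-1/2+2\eta}$. Now halve $\eta$.
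\end{proof}

\begin{lemma}\label{lem:count}
The variable $\Gamma:=\log\sum_ze^{-\sigma(H^*-H(z))/4}$ is tame.
\end{lemma}
\begin{proof}
Let $U_\Delta$ be the set of units that are not constant on $A_\Delta$. Take $\eta=1/10$. With probability $1-C/\Delta$ we have ${\rm diam}\,A_\Delta\le\Delta^5$ and $M_\eta\le\sqrt\Delta$ at $x^*$. Then (\ref{eq:lameta}) gives $\lambda_j\le C\Delta^{8.5}$ on $U_\Delta$, and the definition of $M_\eta$ bounds the number of such units. Hence $\Pr(|U_\Delta|>\Delta^{20})\le C/\Delta$. Since $U_\Delta$ increases with $\Delta$,
\begin{equation}\label{eq:U}
\Pr(|U_\Delta|>\Delta^{20r})\le C\Delta^{-r}\qquad(r\ge1).
\end{equation}

Let $\Delta$ be large and let $S$ be a set of $k=\lceil\Delta^{0.8}\rceil$ units. Condition on all weights except $w_S$, those inside $S$. For a pattern $a\in\{0,1\}^S$,
$$\max\{H(z):z_S=a\}=H_S(a)+g(a),\qquad H_S(a):=\sum_{j<l\in S}w_{jl}a_ja_l,$$
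where $g$ does not depend on $w_S$. If $A_\Delta$ shatters $S$, this function has oscillation at most $\Delta$. That confines $w_S$ to a translate of the symmetric convex set $\mathcal K=\{\max_a|H_S(a)|\le2\Delta\}$. Split $S$ into halves $I,J$. On $\mathcal K$, the bilinear form between $I$ and $J$ is at most $24\Delta$ on sign vectors. Khintchine's inequality then gives
$$\sum_{j\in J}\Big(\sum_{i\in I}w_{ij}^2\Big)^{1/2}\le C\Delta\le Ck^{5/4}.$$
The left side has mean at least $ck^{3/2}$ and is $\sqrt k$--Lipschitz. By concentration and Anderson's inequality, the conditional probability of shattering is at most $e^{-ck^2}$.

We must sum over $S$ without paying a factor $n^k$. Let $R$ be the least of $k^3,2k^3,4k^3,\dots$ that bounds the $\ell_1$ norm of $w_S$. The conditional probability that $S$ is shattered with a given value of $R$ is at most $e^{-cR/k}$. For $R=k^3$ this was just shown, and for larger $R$ it is a Gaussian tail bound.

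Let $U^0$ refer to the machine with $w_S$ set to zero. If the $\ell_1$ norm of $w_S$ is at most $R$, then $U_t\subseteq U^0_{t+R}$ and $U^0_t\subseteq U_{t+R}$ for all $t$. Put $B=(5R)^{20r}$. If $S$ is shattered with value $R$ and $|U_{5R}|\le B$, then the event
$$\mathcal F_S=\{S\subseteq U^0_{2R},\ |U^0_{4R}|\le B\}$$
occurs. This event is independent of $w_S$, whose $\ell_1$ norm is at most $R$ with probability at least $1/2$. Therefore $\Pr(\mathcal F_S)\le2\Pr(S\subseteq U_{3R},\ |U_{3R}|\le B)$, and so $\sum_S\Pr(\mathcal F_S)\le2B^k$. With (\ref{eq:U}), the probability that some $k$--set is shattered is at most
$$\sum_R\big(CR^{-r}+2(5R)^{20rk}e^{-cR/k}\big)\le C_r\Delta^{-r}.$$
The Sauer--Shelah lemma and (\ref{eq:U}) now give $\Pr(\log|A_\Delta|>\Delta^{0.9})\le C_r\Delta^{-r}$. Applying this to $\Delta,2\Delta,4\Delta,\dots$ shows that $\Pr(\Gamma>C\Delta)\le C_r\Delta^{-r}$.
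\end{proof}

\begin{corollary}\label{cor:gibbs}
Draw $w$ from $\gamma$ and then the base point $y$ from $P$. Then $V:=-\log P(y)$, $K(L)/L^2$ for $L\ge1$, $M_\eta$ and $\sum_j\lambda_j^-$ are tame.
\end{corollary}
\begin{proof}
Since $\sum_yP(y)e^{V/2}\le e^\Gamma$, the variable $V$ is tame. For a fixed base point, $V=\log\sum_De^{-\sigma E(D)}$. So for $v\ge1$ the function $F=e^{-V}\min(1,(2-V/v)^+)$ defines a tilt with slack $2v/\sigma$, except at base points of exponentially small total weight. It equals $P(y)$ when $V\le v$. Lemmas~\ref{lem:soft} and~\ref{lem:cluster} thus give $\EE[X^{2r}\one_{V\le v}]\le C_rv^{4r}$ for $X=K(L)/L^2$ and for $X=M$. Split according to dyadic values of $V$ and use Cauchy--Schwarz to see that $X$ is tame. Tameness of $M_\eta$ follows as before. Finally, $\sum_j\lambda_j^-\le K(1)V/\sigma$.
\end{proof}

\section{Lower bounds on soft units and clusters}
We next show that soft units exist at every scale. If they were absent below some scale, a cheap change of one unit's couplings would produce more small ties than Lemma~\ref{lem:soft} allows.

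\begin{lemma}\label{lem:sat}
For a ground--state measure $\mu$ and an integer $1\le k_0\le n$, we have $\mu\big(K(C\sqrt{k_0})\ge k_0/2\big)\ge1/10$.
\end{lemma}
\begin{proof}
Let $\Lambda_j$ be the sum of the $j$ smallest $\lambda_l$. It suffices to show that, with probability at least $1/10$, some $j\in[k_0,2C_1k_0]$ has $\Lambda_j\le2Aj^{3/2}$. Here $A$ and $C_1$ are large constants, and $C_1$ is chosen last.

\emph{Step 1: choosing a scale.} By Lemmas~\ref{lem:soft} and~\ref{lem:cluster} and Markov's inequality, there is a constant $M_0$ such that for each $k\ge1$, with probability at least $0.99$,
\begin{equation}\label{eq:good}
w\text{ is regular},\qquad M\le M_0,\qquad N(2^hk)\le M_02^{1.1h}k\quad\text{for all integers }h\ge0 .
\end{equation}
We choose $A$ large in terms of $M_0$. Let $Y_k=\min\{\Lambda_j/j^{3/2}:k_0\le j\le\min(k,n)\}$. This is a concave function of $w$ and is positive $\mu$--almost surely. Let $k$ be the first of $k_0,2k_0,4k_0,\dots$ with $\mu(Y_{2k}>A)\le1/2$. Since $\Lambda_n\le Cn^{3/2}$ for regular $w$, it exists and $k\le n$.

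If $k\le C_1k_0$ we are done. Otherwise $\mu(Y_k>A)>1/2$, while log--concavity gives $\mu(Y_{2k}>2A)\le\mu(Y_{2k}>A)^2\le1/4$. Let $\mathcal A$ be the event that $Y_k>A$, $Y_{2k}\le2A$ and (\ref{eq:good}) holds. Then $\mu(\mathcal A)\ge0.24$. Let $j\in[k_0,2k]$ denote the least index with $\Lambda_j\le2Aj^{3/2}$, which exists on $\mathcal A$.

On $\mathcal A$, the $r$th smallest cost exceeds $\sqrt r$ for $k_0\le r\le k$. Hence, for $k_0\le d\le k$,
\begin{equation}\label{eq:Nsmall}
N(d)\le k_0+\sum_{r\ge1}e^{-\sqrt{r/d}}+N(k)e^{1-\sqrt{k/d}}\le CM_0d .
\end{equation}
With (\ref{eq:lam}), $Y_k>A$ and the choice of $A$, this implies
\begin{equation}\label{eq:stiff}
E(D)>|D|^{3/2}\qquad\text{whenever }k_0\le|D|\le k .
\end{equation}

\emph{Step 2: a shift that protects large sets.} Put $T_0=17A\sqrt k$ and
$$v_l=\Theta k^{-1/2}(1+\lambda_l^+/\sqrt k)^{-7/4}.$$
Since $K(\sqrt d)\le eN(d)$, (\ref{eq:good}) gives $|v|^2\le C\Theta^2\sum_h2^{1.1h-1.75h}\le C\Theta^2$. Suppose that $E(D)\le T_0$ and $d/2<|D|\le d$, where $d=2^hk$ and $h\ge1$. By (\ref{eq:lam}) and (\ref{eq:good}), at least $d/4$ units of $D$ have $\lambda_l\le C2^{h/20}\sqrt d$. So $v(D\setminus\{i\})\ge c\Theta\sqrt k\,2^{h(1-77/80)}$ for every $i$. Fix $\Theta$ so large that on $\mathcal A$
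\begin{equation}\label{eq:protect}
v(D\setminus\{i\})>T_0\qquad\text{whenever }|D|>k\text{ and }E(D)\le T_0 .
\end{equation}

Let $z^i$ have the entry $\tau_i\tau_lv_l$ on each pair $\{i,l\}$ and vanish elsewhere. For the tilts that approximate $\mu$, (\ref{eq:compare}) bounds the mean of $|\ip w{\Pi z^i}|$ given $\lambda$ by $|v|+C\sum_lv_lq_l$, uniformly in $i$. Integrating $\Phi(L)\le C(1+L)$ against the decreasing profile that defines $v$ shows that $\sum_lv_lq_l$ has mean at most $C$. Restrict to those $\lambda$ for which $j$ exists and $|v|\le C$, average over the $j$ softest units, and pass to the limit. By Markov's inequality, there is an event $\mathcal A'\subseteq\mathcal A$ of probability at least $1/5$ on which at most $j/4$ of these units have $|\ip w{\Pi z^i}|>C$. On $\mathcal A'$, therefore, at least $j/4$ units $i$ satisfy
\begin{equation}\label{eq:usable}
\lambda_i\le8A\sqrt j,\qquad|\ip w{u_i}|\le C/\sqrt j,\qquad|\ip w{\Pi z^i}|\le C .
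\end{equation}

\emph{Step 3: moving to a small tie.} Fix a power of two $J\le2k$, and put $T=8A\sqrt{2J}+1\le T_0$. Let $w\in\mathcal A'$ have $J\le j<2J$, and let $i$ satisfy (\ref{eq:usable}). For $0\le s\le T$ define
$$w(s)=w-\Pi z^i+C_2\sqrt n\,u_0-su_i .$$
The map $w\mapsto w(0)$ is a volume--preserving injection, because it translates within each subspace of fixed $\lambda$ and then adds a fixed vector. Both $\sum_lv_l$ and $T$ are at most $C\sqrt n$. So for a large constant $C_2$, Lemma~\ref{lem:geo}(a,c) shows that the costs at $w(s)$ satisfy
\begin{equation}\label{eq:path}
E_s(D)\ge E(D)+\one_{i\in D}\big(v(D\setminus\{i\})-s\big),\qquad\lambda_l(s)\le\lambda_l+1-s\one_{l=i}.
\end{equation}
Thus $w(0)$ is almost surely interior to $\mathcal C$, and the path first meets a facet at some time $s\le T$. Let $D$ label that facet. By (\ref{eq:path}), we have $i\in D$ and $E(D)+v(D\setminus\{i\})\le s$. Then (\ref{eq:protect}) and (\ref{eq:stiff}) force $|D|\le d:=\lceil\max(k_0,T^{2/3})\rceil$. Note that $d\le k$.

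By (\ref{eq:lam}) and (\ref{eq:Nsmall}) we have $\lambda(D)\le Cd^{3/2}$, so (\ref{eq:W}) gives $W(D)\le C|D|\sqrt d$. Consequently
$$\sum_{l\in D}\lambda_l(s)\le\lambda(D)+|D|-s\le W(D)+|D|\le C|D|\sqrt d .$$
All $\lambda_l(s)$ are nonnegative. So $w(s)$ lies in the part $\mathcal B_D$ of the facet on which at least half of the units of $D$ have cost at most $\ell:=2C\sqrt d$. By (\ref{eq:usable}) and Lemma~\ref{lem:geo}(b), both $|w(s)-w|$ and $|\ip w{w(s)-w}|$ are bounded. The Gaussian densities at $w$ and $w(s)$ are therefore comparable.

\emph{Step 4: counting.} Summing (\ref{eq:exit}) over $i$ gives
$$\frac J4\,\mu(\mathcal A',\ J\le j<2J)\le CT\sum_D|D|\,\nu_D(\mathcal B_D)\le CT\Phi(\ell)\le C\sqrt{Jd}.$$
Hence this probability is at most $C(\sqrt{k_0/J}+J^{-1/3})$. For large $C_1$, the sum over powers of two $J\ge C_1k_0$ is below $1/10$. So $j\le2C_1k_0$ with probability at least $1/10$.
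\end{proof}

\begin{lemma}\label{lem:two}
Let $X$ be the Hamming distance between two independent Gibbs samples of the same random machine. For each $\eta>0$ and all sufficiently large $d\le n^{0.9}$, we have $\Pr(X>d)\ge d^{-1/2-\eta}$.
\end{lemma}
\begin{proof}
Take the first sample $y$ as base point. Let $C\le L\le c\sqrt n$ and $\psi(s)=(1-s^+/L)^+$. We have $\partial_{u_i}P(y)=\sigma P(y)\sum_DP(y^D)a_i(D)$. Integrate this against $\psi(\lambda_i)$ by parts, and sum over $i$ and over all $y$ with at least $n/100$ ones. By Lemma~\ref{lem:geo}(a), $\sum_{i:\lambda_i\le L}a_i(D)\le C\min(|D|,K(L))$. Hence
\begin{equation}\label{eq:fluxlow}
C\,\EE\min(X,K(L))\ge\frac1L\EE\,\#\{i:0<\lambda_i<L\}-\EE\sum_{i:\lambda_i\le L}|\ip w{u_i}|,
\end{equation}
where the expectations on the right are restricted to those $y$.

The sample $y$ equals $x^*$ with conditional probability at least $e^{-\Gamma}$. So the first term is at least $cL$, by Lemmas~\ref{lem:count} and~\ref{lem:sat}. For the second, use $|(wy)_i|\le|\lambda_i|+|b_i|$ and $|b|\le C\sqrt n$. Lemma~\ref{lem:geo}(b) and Corollary~\ref{cor:gibbs} bound it by $C(L^3/n+L^2/\sqrt n)$. Thus $\EE\min(X,K(L))\ge cL$.

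Let $\epsilon>0$ be small. Since $\sigma(H^*-H(y))\le V$, Lemma~\ref{lem:diam} and the tameness of $V$ give $\Pr(X>d')\le C_\epsilon d'^{-1/2+\epsilon}$ for all $d'\ge1$. Using also the tameness of $K(L)/L^2$,
$$cL\le\EE\min(X,K(L))\le C_\epsilon d^{1/2+\epsilon}+L^{2+\epsilon}\Pr(X>d)+C_\epsilon .$$
Taking $L=d^{1/2+2\epsilon}$ gives $\Pr(X>d)\ge cL^{-1-\epsilon}$ for large $d$, which proves the claim.
\end{proof}

\section{Proofs of the theorems}
Let $p$ be the vector of means of $Q$, and extend $H$ multilinearly. Then $\log Z_Q=\sigma H(p)+{\rm Ent}(Q)$, where ${\rm Ent}$ is Shannon entropy. A point mass is a product distribution, so $Z_Q\ge e^{\sigma H^*}$. The Gibbs variational principle gives ${\rm Ent}(Q)-\sigma(H^*-H(p))/4\le\Gamma$. Together with $Z\le e^{\sigma H^*+\Gamma}$, these imply
\begin{equation}\label{eq:mfbounds}
1\le Z/Z_Q\le e^\Gamma,\qquad\sigma(H^*-H(p))\le\tfrac43\Gamma .
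\end{equation}
The mean--field equations say that the log--odds of $p_j$ equal $\sigma\partial_jH(p)$. They cancel the linear part of the log--likelihood ratio, leaving
\begin{equation}
f(y):=\log\frac{e^{\sigma H(y)}}{Z_QQ(y)}=\sigma\sum_{j<l}w_{jl}(y_j-p_j)(y_l-p_l).
\end{equation}
Take $y$ as base point and put $\pi_j=|p_j-y_j|$. Expanding $H(p)$ about $y$ gives
\begin{equation}\label{eq:f}
f(y)=\sigma\Big(\sum_j\lambda_j\pi_j+H(p)-H(y)\Big).
\end{equation}
The function $f$ has mean zero under $Q$ conditioned on the value of any one unit. Jensen's inequality therefore gives
\begin{equation}\label{eq:marg}
\pi_j=Q(z_j\ne y_j)\le(Z/Z_Q)\,P(z_j\ne y_j).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Let $y$ be a Gibbs sample, so that $\delta_n(\kappa;Q)=\Pr(f(y)>\log\kappa)$. Let $\epsilon>0$ be small and let $d$ be a large integer. Let $\mathcal G$ be the event that $\Gamma$, $V$, $\sum_j\lambda_j^-$ and the values of $M_\epsilon$ at $y$ and at $x^*$ are all at most $d^\epsilon$. By tameness, $\mathcal G$ fails with probability at most $C_\epsilon/d$.

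\emph{Upper bound.} Put $\Delta=d^{2\epsilon}$ and $T=d^{3/2+3\epsilon}$. By Lemma~\ref{lem:diam}, outside an event of probability $C_\epsilon d^{-1/2+3\epsilon}$,
\begin{equation}\label{eq:event}
\mathcal G\text{ holds and }{\rm diam}\,A_{2^i\Delta}\le8^id\text{ for all integers }i\ge0 .
\end{equation}
Assume this, so that $y\in A_\Delta$. Let $D_z$ be the set on which $z$ differs from $y$. By (\ref{eq:lameta}),
\begin{equation}\label{eq:T}
\lambda^+(D_z)\le32^iT\qquad\text{for }z\in A_{2^i\Delta}.
\end{equation}
By (\ref{eq:mfbounds}) and Markov's inequality, $Q(A_\Delta)\ge3/4$. The units are independent under $Q$, so
$$\frac3{4e}\le\EE_{z\sim Q}\,e^{-\lambda^+(D_z)/T}\le\exp\Big(-\frac1{2T}\sum_j\pi_j\min(\lambda_j^+,T)\Big).$$
Units with $\lambda_j\le T$ thus contribute at most $3T$ to the sum in (\ref{eq:f}). A unit with $\lambda_j>T$ lies in no $D_z$ with $z\in A_\Delta$. Also $P(z\notin A_t)\le e^{\Gamma-3\sigma t/4}$. So (\ref{eq:mfbounds}), (\ref{eq:marg}) and (\ref{eq:T}) give
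$$\sum_{j:\lambda_j>T}\lambda_j\pi_j\le e^\Gamma\sum_{z\notin A_\Delta}P(z)\lambda^+(D_z)\le e^{2\Gamma}T\sum_{i\ge1}32^ie^{-3\sigma2^{i-1}\Delta/4}\le T .$$
Hence $f(y)\le5\sigma T$. We have shown that
$$\Pr\big(f(y)>5\sigma d^{3/2+3\epsilon}\big)\le C_\epsilon d^{-1/2+3\epsilon}.$$

\emph{Lower bound.} If two samples are more than $d$ apart, then one of them has $\sum_j\pi_j\ge d/2$. By Lemma~\ref{lem:two}, for $d\le n^{0.9}$ this inequality and $\mathcal G$ hold together with probability at least $d^{-1/2-\epsilon}/3$. On that event, $L=d^{1/2-\epsilon}$ satisfies $K(L)\le d^\epsilon L^{2+\epsilon}\le d/4$. So $\sum_j\lambda_j\pi_j\ge dL/4-d^\epsilon$. By (\ref{eq:mfbounds}) and (\ref{eq:f}),
$$\Pr\big(f(y)>\sigma d^{3/2-\epsilon}/5\big)\ge d^{-1/2-\epsilon}/3 .$$
In each of the two bounds, choose $d$ so that the threshold matches $\log\kappa$, rounding in the appropriate direction. Taking $\epsilon$ small in terms of $\eta$ completes the proof.
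\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
For the upper bound, use the base point $x^*$. Let $R$ flip each unit independently with odds $e^{-\lambda_j/\sqrt d}$. On the event (\ref{eq:event}), the Gibbs sample is $y=(x^*)^D$ with $|D|\le d$ and $E(D)\le\Delta$. Since $e^{\sigma H(y)}\le Z_Q$, (\ref{eq:lameta}) gives
$$\log\frac{e^{\sigma H(y)}}{Z_QR(y)}\le-\log R(y)\le\frac{\lambda(D)}{\sqrt d}+N(d)\le d^{1+3\epsilon}.$$
That event fails with probability at most $C_\epsilon d^{-1/2+3\epsilon}$. Take $d=\lfloor(\log\kappa)^{1/(1+3\epsilon)}\rfloor$.

For the lower bounds, $Z_Q\le Z$ shows that $y$ is bad whenever $-\log R(y)-V>\log\kappa$. If $R$ is a product distribution and $y,y'$ are more than $d$ apart, then $R(y)R(y')\le4^{-d}$. By Lemma~\ref{lem:two}, with probability at least $d^{-1/2-\epsilon}/3$ a Gibbs sample has $R(y)\le2^{-d}$ and $V\le d^\epsilon$. Such a sample is bad when $d=\lceil2\log\kappa\rceil$.

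Finally, $Q_\alpha(y)\le((1+\alpha)/2)^n$ for every $y$. In the stated range of $\kappa$, a sample is therefore bad unless $V\ge\frac n2\log\frac2{1+\alpha}$. Since $V$ is tame, the probability of this tends to zero.
\end{proof}

\section{Review of standard inequalities}\label{app:review}
Let $g,g'$ be independent standard Gaussian vectors with law $\gamma$.
\begin{enumerate}
\item \emph{Concentration}~\cite{Led}. If $\varphi$ is $1$--Lipschitz, then $\Pr(|\varphi(g)-\EE\varphi(g)|>t)\le2e^{-t^2/2}$. The function $\|w\|$ is $\sqrt2$--Lipschitz and has mean at most $3\sqrt n$.
\item \emph{Covariance identity}~\cite{Cha}. For Lipschitz $\varphi$ and $F$,
$${\rm Cov}(\varphi(g),F(g))=\int_0^1\EE\ip{\nabla\varphi(g)}{\nabla F(sg+\sqrt{1-s^2}\,g')}\,ds .$$
\item \emph{Anderson's inequality}~\cite{And}. If $\mathcal K$ is symmetric and convex, then $\gamma(\mathcal K+a)\le\gamma(\mathcal K)$ for all $a$.
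\item \emph{Log--concavity}~\cite{Pre}. If $\mu$ has a log--concave density and $Y$ is concave, then $t\mapsto\mu(Y>t)$ is log--concave.
\item \emph{Khintchine's inequality.} Independent uniform signs satisfy $\EE|\sum_i\epsilon_ia_i|\ge|a|/\sqrt2$.
\item \emph{Sauer--Shelah lemma}~\cite{Sau}. A family in $\{0,1\}^N$ \emph{shatters} a set of coordinates if it realizes every pattern on them. If it shatters no $k$--set, then it has at most $(N+1)^k$ members.
\end{enumerate}

\end{document}
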